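# Hidden Convexity of $H_\infty$ Output-Feedback Control Survives the Removal of One Controller State but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far below the plant order $n$ the global optimality guarantees for continuous-time $H_\infty$ output feedback can be extended. The answer is one state. At order $n-1$, trace minimization over the full-order convex lift is exact, even for singular plants, and it yields an $\varepsilon$-optimal controller from $O(\log(1/\varepsilon))$ semidefinite programs. At order $n-2$, the problem is strongly NP-hard. In fact, it is NP-hard to distinguish plants on which a controller of order $6n/7$ meets a given level from plants on which every controller of order $n-2$ misses it by an inverse-polynomial margin. This rules out polynomial-time global guarantees for policy search with two or more states removed, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. NP-hardness at order $n-2$ persists when every input and output signal has dimension three. Both hardness results also hold for optimal $H_\infty$ model reduction.

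## I. Introduction

Direct policy search tunes the parameters of a controller against its closed-loop cost. One of its attractions in robust control is that the designer chooses the controller order. Nonsmooth $H_\infty$ optimization is widely used for this reason [2], since Riccati and linear matrix inequality (LMI) methods normally return a controller with as many states as the plant.

The global theory does not yet cover this use. For state feedback, Guo and Hu [3] proved global convergence, and Wang and Tang [4] obtained a polynomial rate. For full-order output feedback, Tang and Zheng [5] showed that nondegenerate Clarke-stationary controllers are optimal, a result later placed within extended convex lifting (ECL) [6]. Soleymani and Jaillet [1] made this quantitative by normalizing the off-diagonal certificate block to $P_{12}=I$, and they gave a bisection method with controller recovery. That normalization needs exactly $n$ controller states. They leave reduced-order controllers as an open direction.

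Far below full order, hardness is known. Fu and Luo [7] proved it for a rank-constrained LMI problem motivated by fixed-order design. Static output-feedback stabilization was recently shown to be NP-hard [8], [9], as was scalar $H_\infty$ approximation from degree $4m+8$ to degree $m$ [10]. None of these results bounds the number $k$ of removed states.

This leaves open whether tractability degrades gradually with $k$. There is reason to expect that it does. Removing $k$ states asks one symmetric matrix in the lift to have a $k$-dimensional kernel, a condition of codimension $k(k+1)/2$. For $k=2$ this adds three equations to a convex problem, however large the plant is.

We show that the transition is abrupt and occurs between $k=1$ and $k=2$. The contributions are as follows.

1. At order $n-1$, one trace minimization compares any level with the optimal value. This gives a globally convergent bisection method (Theorems 3 and 4).
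2. It is strongly NP-hard to distinguish plants from which exactly one controller state can be removed from plants from which $n/7$ can be removed (Theorem 11). In particular, synthesis at order $n-k$ is strongly NP-hard for every fixed $k\ge2$.
3. Synthesis at order $n-2$ remains NP-hard when all input and output signals have dimension three (Theorem 13).

The hard plants are open-loop stable, so the difficulty does not come from stabilization.

*Relation to classical order reduction:* We start from the rank-constrained LMIs of [11], [12], which were specialized to model reduction in [13]. Glover [14] solved model reduction by one state, and trace minimization is a standard order-reduction heuristic. Our positive result combines Willems' extremal storage functions [15] with a least-element argument of the kind used in [16]. The main new results are the lower bounds. They pass through a problem of making matrices singular by a diagonal shift, as in factor analysis. There, minimum-rank decomposition is NP-hard [17], and a Perron–Frobenius obstruction to corank two goes back to Reiersøl [18]. We use a version of that obstruction for a pair of matrices, and we embed it in a plant.

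## II. Problem Definition

### A. Reduced-order $H_\infty$ policy search

Consider the plant

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,
$$

with $x\in\mathbb R^n$. We call it *admissible* if $(A,B_1)$ and $(A,B_2)$ are controllable and $(C_1,A)$ and $(C_2,A)$ are observable. This is the standing assumption of [1], [5]. No rank condition is placed on $D_{12}$ or $D_{21}$.

A controller $K$ of order $r$ is

$$
\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky,\qquad \xi\in\mathbb R^r .
$$

Let $\mathcal C_r$ be the set of internally stabilizing controllers of order $r$. Define

$$
J(K):=\|T_{zw}(\cdot\,;K)\|_\infty,\qquad J_r^*:=\inf_{K\in\mathcal C_r}J(K),
$$

with $\inf\varnothing=\infty$. Adding a decoupled stable state shows that $J^*_{r+1}\le J^*_r$.

*Model reduction* is the case where $A$ is Hurwitz, $B_2$, $C_2$ and $D_{11}$ vanish, and $D_{12}$ and $D_{21}$ are identities. Then $J_r^*$ is the $H_\infty$ distance from $C_1(sI-A)^{-1}B_1$ to the stable systems of order at most $r$.

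We write $\|\cdot\|$ for the Euclidean and spectral norms, $|x|$ for the entrywise absolute value, and $\mathbf 1$ for the all-ones vector.

### B. Rank strata of the convex lift

For $\gamma>0$, let $\mathcal Y_\gamma$ be the set of $Y\in\mathbb S^n$ such that

$$
2x^\top Y(Ax+B_1w)+\gamma^{-1}\|C_1x+D_{11}w\|^2-\gamma\|w\|^2<0 \tag{1}
$$

for all $(x,w)\ne0$ with $C_2x+D_{21}w=0$. Dually, let $\mathcal X_\gamma$ be the set of $X\in\mathbb S^n$ such that

$$
2x^\top X(A^\top x+C_1^\top v)+\gamma^{-1}\|B_1^\top x+D_{11}^\top v\|^2-\gamma\|v\|^2<0 \tag{2}
$$

for all $(x,v)\neq0$ with $B_2^\top x+D_{12}^\top v=0$.

These sets are open, convex and increasing in $\gamma$. When they are nonempty, their closures are given by the nonstrict inequalities. Put

$$
W(X,Y):=\begin{bmatrix}X&I\\ I&Y\end{bmatrix}.
$$

Note that $W(X,Y)\succeq0$ forces $X,Y\succ0$.

**Proposition 1** ([11], [12]). *Let $(A,B_2)$ be stabilizable and $(C_2,A)$ detectable, and let $0\le k\le n$. Then $J^*_{n-k}<\gamma$ if and only if there are $X\in\mathcal X_\gamma$ and $Y\in\mathcal Y_\gamma$ with*

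$$
W(X,Y)\succeq0,\qquad \dim\ker W(X,Y)\ge k .
$$

*From such a pair, a matrix factorization and one LMI feasibility problem produce $K\in\mathcal C_{n-k}$ with $J(K)<\gamma$.*

A strict bounded-real certificate $P$ corresponds to $X=(P^{-1})_{11}$ and $Y=P_{11}$. Since $Y-X^{-1}=P_{12}P_{22}^{-1}P_{12}^\top$, we have $\dim\ker W=n-\operatorname{rank}P_{12}$. The identity gauge of [1] therefore covers the region $W\succ0$, and reduced-order controllers lie on its boundary.

## III. Exact removal of one state by trace minimization

Throughout this section the plant is admissible.

**Lemma 2** (Least element). *If $\widehat Y$ minimizes the trace over $\overline{\mathcal Y}_\gamma$, then $\widehat Y\preceq Y$ for every $Y\in\mathcal Y_\gamma$. The same holds for $\mathcal X_\gamma$.*

*Proof.* We use the following theorem of Willems [15]. Let $(A,B_1)$ be controllable and let $s$ be a quadratic form. If the inequality

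$$
2x^\top Y(Ax+B_1w)\le s(x,w)\quad\text{for all }(x,w) \tag{3}
$$

has a symmetric solution $Y$, then it has a least one.

Fix $Y\in\mathcal Y_\gamma$, and choose $Y_j\in\mathcal Y_\gamma$ with $Y_j\to\widehat Y$. By Finsler's lemma, $Y$ and $Y_j$ both satisfy (3) for

$$
s(x,w)=\gamma\|w\|^2-\gamma^{-1}\|C_1x+D_{11}w\|^2+\mu_j\|C_2x+D_{21}w\|^2
$$

when $\mu_j$ is large enough. The least solution $Z_j$ satisfies $Z_j\preceq Y$ and $Z_j\preceq Y_j$. It also satisfies the nonstrict form of (1), so $Z_j\in\overline{\mathcal Y}_\gamma$. Hence

$$
0\le\operatorname{tr}(Y_j-Z_j)\le\operatorname{tr}(Y_j-\widehat Y)\to0 .
$$

Since $Y_j-Z_j\succeq0$, it follows that $Z_j\to\widehat Y$, and so $\widehat Y\preceq Y$. For $\mathcal X_\gamma$, use controllability of $(A^\top,C_1^\top)$. ∎

For $\gamma>J_n^*$, consider the semidefinite program

$$
\min\ \operatorname{tr}X+\operatorname{tr}Y\quad\text{subject to}\quad X\in\overline{\mathcal X}_\gamma,\ \ Y\in\overline{\mathcal Y}_\gamma,\ \ W(X,Y)\succeq0 . \tag{4}
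$$

It is feasible and has compact sublevel sets, so its minimum is attained.

**Theorem 3** (Exactness). *Let $\gamma>J_n^*$, and let $(\widehat X,\widehat Y)$ solve (4).*

1. *If $W(\widehat X,\widehat Y)\succ0$, then $J^*_{n-1}\ge\gamma$.*
2. *If $W(\widehat X,\widehat Y)$ is singular, then $J^*_{n-1}\le\gamma$.*

*Proof.* In the first case the constraint on $W$ is inactive. By convexity, $\widehat X$ and $\widehat Y$ minimize the trace over $\overline{\mathcal X}_\gamma$ and $\overline{\mathcal Y}_\gamma$ separately. Lemma 2 gives $W(X,Y)\succeq W(\widehat X,\widehat Y)\succ0$ on $\mathcal X_\gamma\times\mathcal Y_\gamma$. Proposition 1 then gives $J^*_{n-1}\ge\gamma$.

In the second case, fix $\gamma'>\gamma$ and put $s=\gamma/\gamma'<1$. Multiplying the nonstrict forms of (1) and (2) by $s$ shows that

$$
(s\widehat X,s\widehat Y)\in\overline{\mathcal X}_{\gamma'}\times\overline{\mathcal Y}_{\gamma'} .
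$$

On a nonzero vector $(a,b)\in\ker W(\widehat X,\widehat Y)$, the quadratic form of $W(s\widehat X,s\widehat Y)$ equals $(s-1)(a^\top\widehat Xa+b^\top\widehat Yb)<0$.

By Proposition 1 and openness, there is $(X^\circ,Y^\circ)\in\mathcal X_\gamma\times\mathcal Y_\gamma$ with $W(X^\circ,Y^\circ)\succ0$. Follow the segment from $(X^\circ,Y^\circ)$ toward $(s\widehat X,s\widehat Y)$ until $W$ first becomes singular. This happens before the endpoint, so the resulting pair lies in $\mathcal X_{\gamma'}\times\mathcal Y_{\gamma'}$. Proposition 1 gives $J^*_{n-1}<\gamma'$. Now let $\gamma'\downarrow\gamma$. ∎

The next result counts exact calls to a convex solver, as does the full-order bisection of [1].

**Theorem 4** (Bisection at order $n-1$). *If $\mathcal C_{n-1}\ne\varnothing$, then a controller $K\in\mathcal C_{n-1}$ with $J(K)<J^*_{n-1}+\varepsilon$ can be computed from*

$$
O\big(1+\log\max\{1,J^*_{n-1}\}+\log\max\{1,\varepsilon^{-1}\}\big)
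$$

*semidefinite programs.*

*Proof.* Say that $\gamma$ *passes* if the strict full-order LMIs are feasible and the computed solution of (4) has singular $W$. By Theorem 3 and Proposition 1, a passing level is at least $J^*_{n-1}$, and a failing level is at most $J^*_{n-1}$.

Starting from $\gamma=1$, double the level until it passes. Then bisect until a passing level $\gamma$ is within $\varepsilon/2$ of zero or of a failing level. Finally, apply the construction in the proof of Theorem 3 with $\gamma'=\gamma+\varepsilon/2\le J^*_{n-1}+\varepsilon$. The crossing point on the segment is found from one generalized eigenvalue problem. ∎

## IV. Embedding diagonal shifts in a stable plant

We now isolate the matrix problem responsible for hardness and realize it with fast, well-separated resonances.

### A. Contacts and dominated pairs

**Definition 5.** Let $G_1,G_2\in\mathbb S^m$. A diagonal matrix $D$ is a *$k$-fold contact* if $D-G_1\succeq0$, $D-G_2\succeq0$, and

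$$
\dim\ker(D-G_1)+\dim\ker(D-G_2)\ge k .
$$

The pair is *dominated* if all off-diagonal entries of $G_2$ are at least $1$ and

$$
u^\top G_1u\le|u|^\top(G_2-\mathbf 1\mathbf 1^\top)|u|\qquad\text{for all }u\in\mathbb R^m. \tag{5}
$$

Set $n=2m$ and $H:=-\operatorname{diag}(G_1,G_2)$. A *planar rotation* is an orthogonal map of $\mathbb R^n=\{(u,v)\}$ that rotates each coordinate pair $(u_i,v_i)$ by its own angle.

**Lemma 6** (Descent by rotation). *Suppose that $(G_1,G_2)$ is dominated. For every $\zeta=(u,v)$ with $\mathbf 1^\top v=0$, there is a planar rotation $U$ such that*

$$
(U\zeta)^\top H(U\zeta)\le\zeta^\top H\zeta-\|\zeta\|^2 .
$$

*Proof.* Choose $U$ so that $U\zeta=(0,\rho)$, where $\rho_i=(u_i^2+v_i^2)^{1/2}$. The matrix $G_0=G_2-\mathbf 1\mathbf 1^\top$ has nonnegative off-diagonal entries. By Cauchy–Schwarz, $\rho_i\rho_j\ge|u_i||u_j|+v_iv_j$, with equality when $i=j$. Therefore

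$$
\rho^\top G_0\rho\ge|u|^\top G_0|u|+v^\top G_0v\ge u^\top G_1u+v^\top G_2v,
$$

where the last step uses (5) and $\mathbf 1^\top v=0$. Adding $(\mathbf 1^\top\rho)^2\ge\|\zeta\|^2$ gives the claim. ∎

### B. The plant

Let $\Theta=\operatorname{diag}(\nu_1,\dots,\nu_m)$ have distinct positive integer entries. Suppose that $E,F\in\mathbb R^{m\times p}$ satisfy

$$
G_1\Theta-\Theta G_2=2EF^\top, \tag{6}
$$

and that every row $E_i$ of $E$ has norm at least $1$. Put $\lambda_i=\frac12(\|E_i\|^2+\|F_i\|^2)\ge\frac12$, and define

$$
\Omega=\begin{bmatrix}0&\Theta\\-\Theta&0\end{bmatrix},\qquad 
B=\begin{bmatrix}E\\-F\end{bmatrix},\qquad 
C=\begin{bmatrix}E^\top&F^\top\end{bmatrix},\qquad 
\Lambda=\operatorname{diag}(\lambda,\lambda).
$$

Choose any integer $M\ge\max\{2,\ \|\Theta\|,\ \|H\|+\operatorname{tr}\Lambda\}$, and set

$$
\eta=(50M)^{-2},\qquad \omega=10M^3/\eta,\qquad A_0=\omega\Omega-\tfrac12\Lambda .
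$$

For $t\in\{0,\eta\}$, let $\Sigma_t$ be the plant

$$
\begin{gathered}
A=A_0-tBC,\qquad B_1=B,\qquad B_2=-tB,\qquad C_1=C,\qquad C_2=-tC,\\
D_{11}=0,\qquad D_{12}=D_{21}=I_p .
\end{gathered}
$$

The plant $\Sigma_0$ is a model reduction problem.

We will compute in the orthonormal basis $f_{\pm i}=(e_i,\pm\mathrm je_i)/\sqrt2$ of $\mathbb C^n$, where $\mathrm j^2=-1$. With $\nu_{-i}=-\nu_i$ and $\lambda_{-i}=\lambda_i$, we have

$$
\Omega f_a=\mathrm j\nu_af_a,\qquad \Lambda f_a=\lambda_af_a,\qquad \|f_a^*B\|^2=\|Cf_a\|^2=\lambda_a . \tag{7}
$$

Write $\widetilde S_{ab}=f_a^*Sf_b$, $[\Omega,S]=\Omega S-S\Omega$ and $\Lambda\bullet S=\frac12(\Lambda S+S\Lambda)$. The map $S\mapsto[\Omega,S]$ multiplies $\widetilde S_{ab}$ by $\mathrm j(\nu_a-\nu_b)$, and $|\nu_a-\nu_b|\ge1$ for $a\ne b$. Finally, define

$$
\begin{aligned}
\mathcal L_c(X)&:=A_0X+XA_0^\top+BB^\top=\omega[\Omega,X]-\Lambda\bullet X+BB^\top,\\
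\mathcal L_o(Y)&:=A_0^\top Y+YA_0+C^\top C=-\omega[\Omega,Y]-\Lambda\bullet Y+C^\top C .
\end{aligned}
$$

**Lemma 7** (Lyapunov form). *Both plants are open-loop stable, and $\Sigma_\eta$ is admissible. Let $\gamma>0$ satisfy $t\gamma<1$, and put $g=\gamma/(1-t^2\gamma^2)$. Then $J^*_{n-k}(\Sigma_t)<\gamma$ if and only if there are symmetric $X,Y$ with*

$$
\mathcal L_c(X)\prec0,\quad \mathcal L_o(Y)\prec0,\quad 
W_g:=\begin{bmatrix}X&-gI\\-gI&Y\end{bmatrix}\succeq0,\quad \dim\ker W_g\ge k. \tag{8}
$$

*Proof.* Since $\|BC\|\le\|B\|_F\|C\|_F=\operatorname{tr}\Lambda\le M$, we have $A+A^\top\preceq(-\frac12+2\eta M)I\prec0$. The matrix $A_0$ is normal with distinct eigenvalues, so (7) shows that $(A_0,B)$ is controllable and $(C,A_0)$ is observable. Replacing $A_0$ by $A_0-tBC$ preserves both properties.

The constraint attached to (1) is $w=tCx$. Hence (1) reads

$$
A_0^\top Y+YA_0+(\gamma^{-1}-t^2\gamma)C^\top C\prec0,
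$$

which is $\mathcal L_o(gY)\prec0$. Likewise, (2) is $\mathcal L_c(gX)\prec0$. Apply Proposition 1, rescale by $g$, and conjugate $W$ by $\operatorname{diag}(I,-I)$. ∎

The next lemma shows that slack in these inequalities is almost invariant under planar rotations. The error is relative, so no bound on the slack is needed.

**Lemma 8** (Near invariance). *Let $\Delta\in\mathbb S^n$ satisfy $A_0\Delta+\Delta A_0^\top\preceq0$ or $A_0^\top\Delta+\Delta A_0\preceq0$. Then $\Delta\succeq0$, and for every planar rotation $U$ and every $\xi\in\mathbb R^n$,*

$$
(U\xi)^\top\Delta(U\xi)\le(1+3M/\omega)\,\xi^\top\Delta\xi .
$$

*Proof.* Let $Q\succeq0$ be the negative of the relevant Lyapunov expression. Then

$$
\widetilde Q_{ab}=\Big(\tfrac12(\lambda_a+\lambda_b)\mp\mathrm j\omega(\nu_a-\nu_b)\Big)\widetilde\Delta_{ab}.
$$

Thus $\widetilde\Delta_{aa}=\widetilde Q_{aa}/\lambda_a\ge0$. For $a\ne b$, the bound $|\widetilde Q_{ab}|^2\le\widetilde Q_{aa}\widetilde Q_{bb}$ gives

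$$
|\widetilde\Delta_{ab}|\le\omega^{-1}\big(\lambda_a\lambda_b\widetilde\Delta_{aa}\widetilde\Delta_{bb}\big)^{1/2}.
$$

Put $d(\xi)=\sum_a\widetilde\Delta_{aa}|f_a^*\xi|^2$. By Cauchy–Schwarz,

$$
|\xi^\top\Delta\xi-d(\xi)|\le\frac1\omega\Big(\sum_a(\lambda_a\widetilde\Delta_{aa})^{1/2}|f_a^*\xi|\Big)^2\le\frac M\omega\,d(\xi).
$$

In particular, $\Delta\succeq0$. Planar rotations preserve every $|f_a^*\xi|$, so $d(U\xi)=d(\xi)$. The claim follows because $(1+s)/(1-s)\le1+3s$ for $0\le s\le\frac13$. ∎

### C. Transfer of the gap

**Proposition 9.** *The following hold for both $\Sigma_0$ and $\Sigma_\eta$.*

1. *If $(G_1,G_2)$ has a $k$-fold contact $D$ with $\|D\|\le M$, then $J^*_{n-k}<1+\eta$.*
2. *If $(G_1,G_2)$ is dominated, then $J^*_{n-2}\ge1+2\eta$.*

*Proof.* By Lemma 7, $J_r^*(\Sigma_\eta)<\gamma$ if and only if $J_r^*(\Sigma_0)<\gamma/(1-\eta^2\gamma^2)$. The latter level is at least $1+\eta$ when $\gamma=1+\eta$, and at most $1+3\eta$ when $\gamma=1+2\eta$. It therefore suffices to show that (8) is feasible for $g=1+\eta$ in the first case, and infeasible for $k=2$, $g=1+3\eta$ in the second.

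*Approximate Gramians.* By (7), the matrix $\Lambda-BB^\top$ has zero diagonal in the basis $(f_a)$. Divide its off-diagonal entries by $\mathrm j(\nu_a-\nu_b)$, return to the standard basis, and take the real part. This gives $H_1\in\mathbb S^n$ with

$$
[\Omega,H_1]=\Lambda-BB^\top,\qquad \|H_1\|\le\|BB^\top\|_F\le\operatorname{tr}\Lambda .
$$

Equation (6) says that $[\Omega,H]=C^\top C-BB^\top$. Hence $H_2:=H-H_1$ satisfies $[\Omega,H_2]=C^\top C-\Lambda$. Both $H_1$ and $H_2$ have norm at most $M$. Set

$$
X_s=(1+s)I+H_1/\omega,\qquad Y_s=(1+s)I+H_2/\omega .
$$

Substitution gives

$$
\mathcal L_c(X_s)=-s\Lambda-\omega^{-1}\Lambda\bullet H_1,\qquad 
\mathcal L_o(Y_s)=-s\Lambda-\omega^{-1}\Lambda\bullet H_2 . \tag{9}
$$

Since $\Lambda\succeq\frac12I$ and $M^2/\omega<\eta/2$, both expressions are negative definite for $s=\eta$ and positive definite for $s=-\eta$.

*Part 1.* Let $g=1+\eta$ and $\mathbf D=\operatorname{diag}(D,D)$. Take

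$$
X=X_\eta\succeq I,\qquad Y=g^2X^{-1}+(H+\mathbf D)/\omega .
$$

The Schur complement of $X$ in $W_g$ is $\operatorname{diag}(D-G_1,D-G_2)/\omega$. Thus $W_g\succeq0$ and $\dim\ker W_g\ge k$. Also $\mathcal L_c(X)\prec0$ by (9).

It remains to check $\mathcal L_o(Y)$. Put $R=(X-gI)X^{-1}(X-gI)$. Then $\|R\|\le M^2/\omega^2$ and $g^2X^{-1}=2gI-X+R$, so

$$
Y=Y_\eta+\mathbf D/\omega+R .
$$

Because $[\Omega,\mathbf D]=0$, we obtain

$$
\mathcal L_o(Y)=-\eta\Lambda-\omega^{-1}\Lambda\bullet(H_2+\mathbf D)-\omega[\Omega,R]-\Lambda\bullet R .
$$

The last three terms have total norm at most

$$
\frac{2M^2}{\omega}+\frac{2M^3}{\omega}+\frac{M^3}{\omega^2}\le\frac{4M^3}{\omega}<\frac\eta2 .
$$

Hence $\mathcal L_o(Y)\prec0$, and (8) holds.

*Part 2.* Suppose that (8) holds with $k=2$ and $g=1+3\eta$. By (9), Lemma 8 applies to $\Delta_1=X-X_{-\eta}$ and $\Delta_2=Y-Y_{-\eta}$. The quadratic form of $W_g$ is

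$$
\phi(\xi,\zeta)=g\|\xi-\zeta\|^2-4\eta\big(\|\xi\|^2+\|\zeta\|^2\big)+\omega^{-1}h(\xi,\zeta)+\delta(\xi,\zeta), \tag{10}
$$

where

$$
h(\xi,\zeta)=\xi^\top H_1\xi+\zeta^\top H_2\zeta,\qquad 
\delta(\xi,\zeta)=\xi^\top\Delta_1\xi+\zeta^\top\Delta_2\zeta\ge0 .
$$

The kernel of $W_g$ has dimension at least two. It therefore contains a unit vector $(\xi,\zeta)$, with $\zeta=(u,v)$, that satisfies the single linear condition $\mathbf 1^\top v=0$. From $\phi(\xi,\zeta)=0$ we get

$$
\|\xi-\zeta\|^2+\delta(\xi,\zeta)\le4\eta+M/\omega\le5\eta . \tag{11}
$$

Since $1\le3\|\zeta\|^2+2\|\xi-\zeta\|^2$, this gives $\|\zeta\|^2\ge\frac14$. It also gives

$$
|h(\xi,\zeta)-\zeta^\top H\zeta|\le2M\sqrt{5\eta}. \tag{12}
$$

Take $U$ from Lemma 6 and apply it to both $\xi$ and $\zeta$. The first two terms of (10) do not change, and (12) also holds for the rotated pair. By Lemma 6, $h$ changes by at most $-\frac14+4M\sqrt{5\eta}$. By Lemma 8 and (11), $\delta$ increases by at most $15M\eta/\omega$. Therefore

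$$
\omega\,\phi(U\xi,U\zeta)\le-\frac14+\frac{4\sqrt5}{50}+\frac{15}{2500M}<0 .
$$

This contradicts $W_g\succeq0$. ∎

## V. Hardness of removing two states

### A. One removable state versus linearly many

We use two results from complexity theory.

- **Independent sets** [19], [20]. For every $\epsilon>0$, it is NP-hard to distinguish $m$-vertex graphs that have an independent set of size at least $(1-1/\sqrt2-\epsilon)m$ from those whose independent sets all have size at most $\epsilon m$.
- **Lossless expanders** [21]. There are constants $d\ge1$ and $\epsilon_0>0$ with the following property. For all large $m$, one can construct in polynomial time a bipartite graph with $m$ left vertices of degree $d$ and at most $m/300$ right vertices, in which every left set $S$ with $|S|\le\epsilon_0m$ has at least $\frac34d|S|$ neighbors. (Sizes other than powers of two are obtained by deleting left vertices.)

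Let $\Phi$ be the biadjacency matrix of this expander, with one column for each left vertex. The following lemma is due to Berinde et al. [22]. We include its short proof.

**Lemma 10.** *If $x$ has at most $\epsilon_0m$ nonzero entries, then $\|\Phi x\|_1\ge\frac d2\|x\|_1$.*

*Proof.* Give each edge leaving a vertex $i$ in the support of $x$ the weight $|x_i|$. List these edges vertex by vertex, in decreasing order of weight. Call an edge a collision if an earlier edge has the same right endpoint. By expansion, the first $j$ vertices contribute at most $dj/4$ collisions. Summation by parts bounds the total weight of collisions by $\frac d4\|x\|_1$. The triangle inequality at each right vertex now gives $\|\Phi x\|_1\ge d\|x\|_1-2\cdot\frac d4\|x\|_1$. ∎

**Theorem 11** (Strong hardness). *There is a constant $c$ for which the following problem is NP-hard. The input is a number $\eta>0$ and an admissible, open-loop stable plant of order $n$ with $D_{11}=0$ and $D_{12}=D_{21}=I$. All data are rational, with numerators and denominators of magnitude at most $n^c$. The task is to distinguish between*

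$$
\begin{aligned}
&\textit{Yes:}\quad J^*_{\lfloor6n/7\rfloor}<1+\eta,\\
&\textit{No:}\quad\ \ J^*_{n-1}<1+\eta\quad\textit{and}\quad J^*_{n-2}\ge1+2\eta .
\end{aligned}
$$

*The same holds for model reduction.*

*Proof.* Start from the independent-set problem with $\epsilon=\min\{\epsilon_0,1/300\}$. Let $N$ be the adjacency matrix of the input graph, and define

$$
G_1=2mI-36m^3\,\Phi^\top\Phi,\qquad G_2=\mathbf 1\mathbf 1^\top+36m^3N .
$$

Put $L=37m^4$, so that $\|G_2\|\le L$.

Suppose first that the graph has an independent set $S$ of size at least $(1-1/\sqrt2-\epsilon)m$. Let $D_{ii}=2m$ for $i\in S$, and $D_{ii}=2L^2$ otherwise.

The block of $D-G_2$ indexed by $S$ is $2mI-\mathbf 1\mathbf 1^\top\succeq I$. The complementary block is at least $L^2I$, and the off-diagonal block has norm at most $L$. A Schur complement gives $D-G_2\succeq0$. Moreover,

$$
D-G_1=(D-2mI)+36m^3\Phi^\top\Phi\succeq0 .
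$$

Its kernel contains every vector of $\ker\Phi$ that is supported on $S$. These vectors form a space of dimension at least

$$
|S|-\frac m{300}\ge\Big(1-\frac1{\sqrt2}-\frac1{150}\Big)m\ge\frac{2m}7=\frac n7 .
$$

Thus $D$ is an $\lceil n/7\rceil$-fold contact.

Suppose next that all independent sets have size at most $\epsilon m$. We show that the pair is dominated. The off-diagonal entries of $G_2$ are at least $1$. By homogeneity, (5) follows once we prove

$$
\|\Phi u\|^2+|u|^\top N|u|\ge\frac1{18m^2}\qquad\text{whenever }\|u\|_1=1 . \tag{13}
$$

Let $S=\{i:|u_i|\ge1/(6m)\}$. If $S$ contains an edge, then $|u|^\top N|u|\ge2/(36m^2)$, and (13) holds.

Otherwise $S$ is independent, so $|S|\le\epsilon_0m$. The part of $u$ outside $S$ has $\ell_1$ norm at most $\frac16$, and the columns of $\Phi$ sum to $d$. Lemma 10 gives

$$
\|\Phi u\|_1\ge\frac d2\cdot\frac56-\frac d6\ge\frac14 .
$$

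Since $\Phi$ has at most $m$ rows, $\|\Phi u\|^2\ge1/(16m)$, and (13) holds again.

Now take $\Theta=\operatorname{diag}(1,\dots,m)$, $E=I$ and $F^\top=\frac12(G_1\Theta-\Theta G_2)$. Choose $M\ge2L^2$ as in Section IV, bounded by a polynomial in $m$. The plant data and $\eta$ then have polynomially bounded numerators and denominators. Proposition 9 gives the stated bounds on $J^*_{\lfloor6n/7\rfloor}$ and $J^*_{n-2}$. Finally, $\lambda_{\max}(-H)I$ is always a one-fold contact of norm at most $M$, so $J^*_{n-1}<1+\eta$. ∎

**Corollary 12** (Limits of reduced-order policy search).

1. *For every fixed $k\ge2$, deciding whether $J^*_{n-k}<\gamma$ is strongly NP-hard.*
2. *It is NP-hard to approximate the largest $k$ with $J^*_{n-k}<\gamma$ within any factor smaller than $n/7$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ returns, with probability at least $2/3$, a controller $K\in\mathcal C_{n-2}$ with $J(K)\le J^*_{\lfloor6n/7\rfloor}+\varepsilon$.*
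4. *It is NP-hard to decide whether two states can be removed at no cost, that is, whether $J^*_{n-2}=J^*_n$.*

*Proof.* The first two claims follow from Theorem 11 and the monotonicity of $J^*_r$.

For the third, run the algorithm with $\varepsilon=\eta$, and test whether its output is stabilizing with $J(K)<1+2\eta$. For rational $K$ this takes polynomial time, using the Routh–Hurwitz criterion and the Hamiltonian test of [23] with Sturm sequences. The test separates the two cases of Theorem 11.

For the fourth, append the decoupled channel $z'=(1+\eta)w'$. This replaces each $J_r^*$ by $\max\{J_r^*,1+\eta\}$. ∎

The third claim applies even to methods that know the plant and are given a stabilizing initial controller, since $K=0$ stabilizes these plants.

### B. Three inputs and three outputs

In Theorem 11 the signal dimensions grow with $n$. By (6), they can be kept fixed if $G_1\Theta-\Theta G_2$ has fixed rank. The next reduction achieves rank three, using numbers of polynomial bit length. It needs neither expanders nor hardness of approximation.

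**Theorem 13** (Fixed signal dimensions). *Deciding whether $J^*_{n-2}<\gamma$ is NP-hard for admissible, open-loop stable plants with $w,u,z,y\in\mathbb R^3$. It is also NP-hard for model reduction of $3\times3$ transfer matrices.*

*Proof.* We reduce from Partition [24]: given positive integers $c_1,\dots,c_\ell$, decide whether $\sum_i\sigma_ic_i=0$ for some signs $\sigma_i\in\{\pm1\}$. Let $m=2\ell$, with coordinates indexed by $i+$ and $i-$.

*Step 1: a quadratic form.* Put

$$
c_0=1+\sum_ic_i,\qquad T=\ell c_0,\qquad b_{i\pm}=c_0\pm c_i,\qquad d=\mathbf 1+Tb .
$$

The entries of $b$ are at least $1$, and those of $d$ lie in $[1,3T^2]$. With $s_i=x_{i+}+x_{i-}$, define

$$
\begin{aligned}
q(x)&=\sum_i\big(s_i^2+x_{i+}x_{i-}\big)+(b^\top x)^2-\frac{(d^\top x)^2}{\ell+T^2}\\
&=\sum_ix_{i+}x_{i-}+\min_{\theta\in\mathbb R}\Big[\sum_i(s_i-\theta)^2+(b^\top x-T\theta)^2\Big].
\end{aligned}
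$$

If a partition exists, its $0$–$1$ indicator vector has $q(x)=0$. If none exists, we claim that

$$
q(x)\ge\mu(\mathbf 1^\top x)^2\quad\text{for all }x\ge0,\qquad\text{where }\mu=(6T\ell)^{-2}. \tag{14}
$$

To see this, normalize $\mathbf 1^\top x=\ell$, and suppose that $q(x)\le\delta^2$ with $\delta=1/(6T)$. At the minimizing $\theta$ we have $|s_i-\theta|\le\delta$. Averaging gives $|1-\theta|\le\delta$, so $|s_i-1|\le2\delta$. Also $\min\{x_{i+},x_{i-}\}\le\delta$. Hence $x_{i+}-x_{i-}$ is within $4\delta$ of a sign $\sigma_i$. Furthermore,

$$
\Big|\sum_ic_i(x_{i+}-x_{i-})\Big|=|b^\top x-T|\le(1+T)\delta .
$$

It follows that $|\sum_i\sigma_ic_i|\le(1+T+4\sum_ic_i)\delta\le5T\delta<1$. This integer is therefore zero, a contradiction.

*Step 2: a pair of rank three.* Set $\tau=\mu/(18T^4)$ and $L=9/\tau$, which is an integer. Define

$$
(\nu_{i+},\nu_{i-})=L^{2i}(1,2),\qquad(\alpha_{i+},\alpha_{i-})=L^i(1,4),\qquad(\beta_{i+},\beta_{i-})=L^i(1,\tfrac12).
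$$

Let $Q$ and $S$ be the symmetric matrices with entries

$$
Q_{aa'}=\frac{\alpha_a\beta_{a'}+\alpha_{a'}\beta_a}{\nu_a+\nu_{a'}},\qquad 
S_{aa'}=\frac{\alpha_a\beta_{a'}-\alpha_{a'}\beta_a}{\nu_a-\nu_{a'}}\ \ (a\ne a'),\qquad S_{aa}=0 .
$$

They satisfy $\Theta(S+Q)-(S-Q)\Theta=2\alpha\beta^\top$. On each pair $\{i+,i-\}$, the blocks of $Q$ and $S$ are respectively

$$
\begin{bmatrix}1&3/2\\3/2&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&7/2\\7/2&0\end{bmatrix}.
$$

Between pairs $i>j$, each product $\alpha_a\beta_{a'}$ lies in $(0,4L^{2i-1}]$, while $\nu_a+\nu_{a'}\ge L^{2i}$ and $|\nu_a-\nu_{a'}|\ge L^{2i}/2$. These entries therefore satisfy $0\le Q_{aa'}\le8/L$ and $|S_{aa'}|\le8/L$.

With $\kappa=2/\mu$ and $\varrho=(\ell+T^2)^{-1}+\tau$, put

$$
G_1=\kappa\big(\tfrac12(S-Q)+\varrho\,dd^\top\big),\qquad G_2=\kappa\big(\tfrac12(S+Q)+bb^\top\big).
$$

Then (6) holds with

$$
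E=\begin{bmatrix}\alpha&\Theta b&d\end{bmatrix},\qquad F=\tfrac\kappa2\begin{bmatrix}-\beta&-b&\varrho\,\Theta d\end{bmatrix}.
$$

Thus $p=3$, and the rows of $E$ have norm at least $1$. Since $8/L<\tau$, the off-diagonal entries of $G_1$ are positive, and those of $G_2$ are at least $\kappa(1-\tau)\ge1$. For $x\ge0$,

$$
\kappa^{-1}x^\top(G_2-G_1)x=q(x)-\tau(d^\top x)^2+e(x),\qquad 0\le e(x)\le\tfrac8L(\mathbf 1^\top x)^2, \tag{15}
$$

and $\tau(\mathbf 1^\top x)^2\le\tau(d^\top x)^2\le\frac\mu2(\mathbf 1^\top x)^2$.

*Step 3: no partition gives domination.* By (14) and (15), $x^\top(G_2-G_1)x\ge(\mathbf 1^\top x)^2$ for all $x\ge0$. Since $u^\top G_1u\le|u|^\top G_1|u|$, condition (5) holds.

*Step 4: a partition gives a two-fold contact.* Let $\Gamma\ge\|G_1\|+\|G_2\|$ be an integer, and let $x$ be the indicator of a partition. By (15),

$$
x^\top(G_2-G_1)x\le-\kappa\ell^2/L\le-2\ell/L .
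$$

Replacing $x$ by the positive vector $\bar x=x+\mathbf 1/(5\Gamma L)$ changes this value by at most $\ell/L$, so it stays negative. On the other hand, $q(\mathbf 1)\ge\ell$, and so

$$
\mathbf 1^\top(G_2-G_1)\mathbf 1\ge\kappa(\ell-2\mu\ell^2)>0 .
$$

For symmetric $G$ with nonnegative off-diagonal entries and a positive vector $y$, let $D(G,y)=\operatorname{diag}((Gy)_a/y_a)$. The matrix $D(G,y)-G$ annihilates $y$. It is positive semidefinite, because its quadratic form at $v$ is

$$
\tfrac12\sum_{a\ne a'}G_{aa'}\,y_ay_{a'}\big(v_a/y_a-v_{a'}/y_{a'}\big)^2 .
$$

Consequently, the continuous function

$$
D\longmapsto\lambda_{\min}(D-G_1)-\lambda_{\min}(D-G_2)
$$

is negative at $D(G_2,\bar x)$ and positive at $D(G_1,\mathbf 1)$. It vanishes somewhere on the segment between them. Subtracting the common least eigenvalue times $I$ at that point gives a two-fold contact. Both endpoints have norm at most $10\ell\Gamma^2L$, so the contact has norm at most $21\ell\Gamma^2L$.

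Finally, choose $M\ge21\ell\Gamma^2L$ as in Section IV. All data have polynomial bit length and are computed without knowing the answer. By Proposition 9, a partition exists if and only if $J^*_{n-2}<1+\eta$. ∎

## VI. Conclusion

The convex lift of $H_\infty$ output feedback solves the synthesis problem exactly at orders $n$ and $n-1$. At order $n-2$ the problem is strongly NP-hard, even if the controller only has to compete with the best one of order $6n/7$. Global guarantees for policy search below order $n-1$ must therefore restrict the plant, give up polynomial running time, or accept a coarser approximation.

Two questions remain open. Our reductions do not cover signals of dimension one or two. They also give only an inverse-polynomial gap in cost. For model reduction by two states, Glover's bound [14] achieves a factor of two, and we do not know whether every fixed factor greater than one is achievable in polynomial time.
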